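# How Much Can Hard Constraints Help Out-of-Distribution Adaptation? Sharp Limits for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a predictor is adapted to a new environment with $n$ labeled samples, after $m$ training environments have ruled out the models with a large worst-group risk. Wang et al. [2023] proposed this as a replacement for tempered Bayesian updating, and bounded its error on one family of regression problems. We determine how far such bounds can be improved. We study $d$-dimensional linear regression with arbitrary training environments, Gaussian test inputs of known covariance, and standard Gaussian test noise. The training risks define a convex program with value $V$. If $n\ge 3d$ or $V\le 1/6$, we show that the root minimax risk over the constraint set lies between $\sqrt V-O(\sqrt{m/n})$ and $\sqrt V$. This extends Pinsker's theorem to intersections of ellipsoids with arbitrary centers and axes. The upper bound is achieved with a Gaussian prior, which is a tempered training posterior when all input covariances agree. Under the same conditions, the largest factor by which any estimator can beat the best Gaussian prior in worst-case risk is $\Theta(\sqrt{m/\log (2m)})$. We give an example where constrained least squares attains this factor.

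## 1 INTRODUCTION

A small number of training environments often fails to identify an invariant predictor [Rosenfeld et al., 2021], and labeled test samples are then needed to choose among the remaining candidates. One must decide how to combine these two sources of evidence.

Wang et al. [2023] observed that the standard Bayesian posterior combines them poorly. A slight in-distribution advantage of a spurious predictor is multiplied by the training sample size, and overwhelms the test data. They argued that a suitable tempering of the training loss is hard to find, and proposed hard constraints instead: keep the models whose risk is at most $\rho$ in every training environment, and fit the test data within this set.

Their Proposition 2 is an oracle inequality for constrained least squares when the spurious coefficients are i.i.d. Gaussian. They left other training environments to a case-by-case analysis. This leaves two questions. What is the best error guarantee that a given constraint set permits? And how much of that guarantee requires the constraints to be hard?

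We answer both for linear regression with square loss and Gaussian test data of known input covariance and noise level. The main tool is a Gaussian prior that satisfies the constraints only on average. Let $V$ be the largest Bayes risk of such a prior. In the regime where $n\ge3d$ or $V\le1/6$, we prove the following.

**A lower bound for every collection of training environments.** No estimator has worst-case root risk below $\sqrt V-O(\sqrt{m/n})$ on the constraint set, and the posterior mean for the maximizing prior has root risk at most $\sqrt V$ (Proposition 1 and Theorem 3). The difference has the order of the error incurred by fitting $m$ parameters. In particular, $V$ gives the minimax risk with its exact leading constant whenever $nV/m\to\infty$.

**An explicit temperature.** When all environments share their input covariance, as in the analysis of Wang et al., the maximizing prior is a tempered training posterior (Corollary 2). Its scale is $d/(2\delta)$, where $\delta$ is the gap between $\rho$ and the smallest achievable worst-group risk.

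**The largest possible advantage of constraints.** In worst-case risk, no estimator beats the best Gaussian prior by more than a factor of $O(\sqrt{m/\log (2m)})$, in any dimension. Constrained least squares achieves this factor on an explicit example (Theorem 4).

The earlier results we know of for several ellipsoids require a common center. That assumption excludes the present problem, because spurious correlations give the environments different risk minimizers.

Section 2 defines the problem. Section 3 constructs the prior, and Section 4 states the lower bounds. Sections 5 and 6 discuss earlier work and limitations. Complete proofs are in the supplementary material.

## 2 CONSTRAINED ADAPTATION AND ITS MINIMAX RISK

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $X^+$ for the pseudoinverse. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c_1,c_2,\dots$ are universal.

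**Training environments** For $e\in[m]$, let $R_e(\theta)=\mathbb E_e(y-\theta^\top x)^2$ and $\Sigma_e=\mathbb E_e xx^\top$. We assume that $\sum_e\Sigma_e\succ0$ and that the constraint set
$$\mathcal C:=\{\theta\in\mathbb R^d: R_e(\theta)\le\rho\ \text{ for all } e\in[m]\}$$
is nonempty. It is then compact and convex.

We only use that each $R_e$ is a convex quadratic with Hessian $2\Sigma_e$. The results therefore also cover empirical risks and environment-specific thresholds. A norm bound on $\theta$ counts as one more environment.

**Test environment** We observe $Y=X\theta_*+\xi$, where $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. A known nonsingular input covariance and a known noise variance reduce to this case by a change of variables. The excess test risk of $\theta$ is $\|\theta-\theta_*\|^2$.

**Two benchmarks** The minimax risk is
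$$M:=\inf_{\hat\theta}\sup_{\theta_*\in\mathcal C}\mathbb E\|\hat\theta-\theta_*\|^2,$$
where the estimator may use all the functions $R_e$. Suppose an oracle inequality
$$\mathbb E\|\hat\theta-\theta_*\|^2\le \gamma\,\mathrm{dist}(\theta_*,\mathcal C)^2+\epsilon_n^2$$
holds for all $\theta_*$. Then $\epsilon_n^2\ge M$, whatever the value of $\gamma$.

Let $G$ be the same infimum restricted to *affine* estimators $\hat\theta=a(X)+K(X)Y$. These include the posterior mean for any Gaussian prior. They also include the mean of any tempered posterior
$$p(d\theta)\propto\pi(d\theta)\exp\Big(-\sum_e\lambda_eR_e(\theta)-\lambda_*\|Y-X\theta\|^2\Big),\tag{1}$$
provided $\pi$ is Gaussian or flat and the weights are chosen without looking at $Y$. Thus $G/M$ is the most that hard constraints, or any other device, can gain over the best affine method.

## 3 ADAPTING WITH CONSTRAINTS THAT HOLD ON AVERAGE

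### 3.1 A MOMENT-CONSTRAINED PRIOR

Under a possibly degenerate prior $\mathcal N(\mu,Q)$, the posterior mean and covariance are
$$\hat\theta_{\mu,Q}=\mu+K_Q(Y-X\mu),\qquad S_Q=(I-K_QX)Q,$$
where $K_Q:=QX^\top(I+XQX^\top)^{-1}$. The Bayes risk $\Phi(Q):=\mathbb E\operatorname{tr}S_Q$ is concave in $Q$.

The prior expectation of $R_e$ is $R_e(\mu)+\operatorname{tr}(\Sigma_eQ)$. Requiring it to be at most $\rho$ gives the convex program
$$V:=\max\big\{\Phi(Q):\ \mu\in\mathbb R^d,\ Q\succeq0,\ R_e(\mu)+\operatorname{tr}(\Sigma_eQ)\le\rho\ \ \forall e\big\}.\tag{2}$$

**Proposition 1.** *Let $(\mu,Q)$ solve (2). For every $n\geq 1$ and every $\theta_*\in\mathbb R^d$,*
$$\big(\mathbb E\|\hat\theta_{\mu,Q}-\theta_*\|^2\big)^{1/2}\le\sqrt V+\sqrt{1+V}\,\mathrm{dist}(\theta_*,\mathcal C).$$
*Moreover, $G=\max_\nu\Phi(\operatorname{Cov}\nu)$, where $\nu$ ranges over distributions on $\mathcal C$, and $G$ is attained by the posterior mean for a Gaussian prior. In particular, $M\le G\le V$.*

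*Proof.* See Appendix B. The bound on $\mathcal C$ is the usual saddle-point argument for a least favorable prior. A leave-one-column-out identity extends it to all $\theta_*$. □

### 3.2 WHICH TEMPERATURE?

The program has a closed-form solution when there is no covariate shift. Let $\bar\theta$ minimize $\max_eR_e$, the group distributionally robust objective of Sagawa et al. [2020]. By the first-order condition, $\bar\theta$ also minimizes $\sum_ew_eR_e$ for some probability vector $w$. Define the performance gap $\delta:=\rho-\max_eR_e(\bar\theta)$.

**Corollary 2.** *Suppose $\Sigma_e=I$ for all $e$, and $\delta>0$. Then (2) is solved by*
$$\mathcal N\Big(\bar\theta,\frac\delta dI\Big)\ \propto\ \exp\Big(-\frac d{2\delta}\sum_ew_eR_e(\theta)\Big)\,d\theta,$$
*and*
$$\frac d{n+d/\delta}\le V\le\frac d{(n-d-1)_++d/\delta}.$$

*Proof.* See Appendix B. □

The estimator of Proposition 1 is then the mean of (1) with a flat $\pi$, $\lambda_e=dw_e/(2\delta)$ and $\lambda_*=1/2$. This scaling does not involve the training sample size. It uses the same prior knowledge as the constrained method, namely $\rho$.

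## 4 THEORETICAL ANALYSIS

**Analysis setup** Most of our statements assume that
$$n\ge3d\qquad\text{or}\qquad V\le1/6.\tag{R}$$
The first alternative is the sample size condition of Wang et al. [2023]. The second allows $n\ll d$, provided the guaranteed excess risk is at most a sixth of the noise variance.

**A lower bound for arbitrary training environments** The prior in (2) may put almost none of its mass on $\mathcal C$, so it could appear to waste much of the information in the constraints. Our first theorem bounds this loss.

**Theorem 3.** *Under (R),*
$$\sqrt V-c_1\sqrt{m/n}\ \le\ \sqrt M\ \le\ \sqrt V.$$
*In particular, $M/V\to1$ along any sequence of problems that satisfy (R) and $nV/m\to\infty$. If (R) fails, then $\sqrt M\ge\sqrt{1/6}-c_1\sqrt{m/n}$.*

*Proof.* See Appendix C. We condition the prior on one linear equation per environment, which makes every constraint symmetric about $\mu$. The Gaussian correlation inequality then gives $\mathcal C$ a mass of at least $2^{-m}$. The linear conditioning and the restriction to $\mathcal C$ together cost $O(\sqrt{m/n})$ in root risk. □

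Combined with Corollary 2, this shows that a tempered posterior is asymptotically minimax, including the constant, when there is no covariate shift, (R) holds, and $nV\gg m$. To first order, the training environments then matter only through $\delta$.

**Example 1.** Consider the orthonormal idealization discussed by Wang et al. [2023, Section 4]:
$$R_e(\theta)=1+\|\theta-\theta_{inv}-\beta_e\|^2,\qquad \rho=R_e(\theta_{inv})=2,$$
where $\beta_1,\dots,\beta_m$ are orthonormal. Here $\bar\theta=\theta_{inv}+\frac1m\sum_e\beta_e$ and $\delta=1/m$. Since $V\le\delta$, (R) holds for $m\ge6$. If $m\to\infty$, $m=o(d)$ and $m^2=o(n)$, then Corollary 2 and Theorem 3 give
$$M=(1+o(1))\,\frac d{n+md}.$$
For $n\asymp d$ this is about $1/m$. The remainder in their Proposition 2, proved for nearly orthonormal random coefficients, contains a term of order $\sqrt{\log m/m}$ there.

Their model also makes the test environment share the invariant coefficients. Revealing that block to the learner leaves the same problem in the spurious dimension $d_{spu}$, so the formula persists when $d_{spu}/d\to1$.

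**The largest advantage of hard constraints** Theorem 3 leaves room for a substantial gain when $V\lesssim m/n$. The next example exhibits one.

**Example 2.** Let $d=m\ge4$ and $n\ge3m$. Put $p=m-1$, $\tau=(pn)^{-1/2}$ and $b=\max\{1,\tau p^2\}$. In environment $e$, draw $(x_{inv},x_{spu})\sim\mathcal N(0,I_{1+p})$ and
$$y\sim\mathcal N(x_{inv}+\beta_e^\top x_{spu},\,1).$$
Here $\beta_e=b\,\mathbf e_e$ is a multiple of the $e$-th basis vector for $e\le p$, and $\beta_m=-b\mathbf 1/\sqrt p$. All the $\beta_e$ have the same length, so $(x_{inv},y)$ has the same law in every training environment. The invariant predictor has risk $1+b^2$, and we set $\rho=1+b^2+2b\tau$.

**Theorem 4.**

*(i) Assume (R), and let $j=\min\{m,d\}$. Then*
$$G\le c_2\sqrt{\frac j{\log(2j)}}\;M.$$

*(ii) In Example 2, $G\ge(m-2)/(5n)$, while the constrained least squares estimator $\hat\theta_{\mathcal C}:=\arg\min_{\theta\in\mathcal C}\|Y-X\theta\|^2$ satisfies*
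$$\sup_{\theta_*\in\mathcal C}\mathbb E\|\hat\theta_{\mathcal C}-\theta_*\|^2\le c_3\frac{\sqrt{m\log m}}n.$$

*Proof.* See Appendices D and E. For (i), we show that a convex set with $G\asymp k/n$, for large $k$, has $M\gtrsim\sqrt{k\log k}/n$. Restricted invertibility produces a large local packing in a linear contraction of $\mathcal C-\mathcal C$. A covering argument shows that such a packing forces a large minimax risk on $\mathcal C$ itself. Theorem 3 handles $k\gg m$. □

Part (ii) shows that the factor in (i) has the optimal order, as does the term $\sqrt{m/n}$ in Theorem 3. It also supports the thesis of Wang et al. on that instance: every posterior of the form (1), with weights fixed before seeing the test labels, loses this factor to their estimator.

**The Gaussian sequence model** The proofs of Theorems 3 and 4(i) also apply to the observation $\theta_*+\mathcal N(0,\sigma^2I)$, with $1/n$ replaced by $\sigma^2$. Condition (R) is then unnecessary, since the conclusions of Lemma 5 below hold for every $Q$. Using the explicit constant in Lemma 6, every nonempty intersection of $m$ ellipsoids satisfies
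$$\sqrt G\le\sqrt M+3\sigma\sqrt m\qquad\text{and}\qquad G\lesssim\sqrt{m/\log(2m)}\,M.$$

## 5 RELATED WORK

Our question comes from Wang et al. [2023]. Posteriors of the form (1) are known as power priors [Ibrahim and Chen, 2000]. Lei et al. [2021] study minimax linear estimators under distribution shift with one source domain. Kostin et al. [2026] study when a few target labels can exploit candidate invariant models.

The closest mathematical results compare linear and nonlinear estimation. Pinsker [1980] proved asymptotic equality for one ellipsoid, using a least favorable Gaussian prior. Dicker [2016] treats random design over spheres. Pathak et al. [2024] use the one-ellipsoid version of (2) to determine the minimax risk within a constant factor for general random designs. The saddle-point argument in Proposition 1 is classical [e.g., Pilz, 1986].

For several constraints, Donoho et al. [1990] obtain a constant factor for orthosymmetric, quadratically convex sets. These include intersections of ellipsoids with a common center and common axes. Logarithmic factors are known for symmetric polytopes [Javanmard and Zhang, 2012] and for intersections of concentric ellipsoids [Juditsky and Nemirovski, 2018]. The latter work shrinks a Gaussian prior until it lies in the set with high probability. Neykov [2025] gives near-optimal efficient estimators for a broader class of symmetric bodies.

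Theorem 3 needs no symmetry, and it tolerates a prior mass of $2^{-m}$. It therefore avoids shrinking the prior and keeps the leading constant. Theorem 4 shows that without a common center, the optimal factor is $\sqrt{m/\log m}$ rather than logarithmic. We are not aware of earlier versions of Theorem 3 or Theorem 4(i).

Example 2 realizes the classical inefficiency of linear estimators on $\ell_1$ balls [Donoho and Johnstone, 1994] through training environments. The proof of Theorem 4(i) combines local entropy bounds [Yang and Barron, 1999, Neykov, 2022], the covering argument of Ruzsa [1999], and restricted invertibility [Bourgain and Tzafriri, 1987].

Hard constraints can also lose to Gaussian priors. Constrained least squares may be polynomially suboptimal on convex sets, including a single ellipsoid [Zhang, 2013, Chatterjee, 2014, Prasadan and Neykov, 2024]. The posterior mean under a uniform prior on an ellipsoid can fail similarly [Neykov, 2025, Appendix F].

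## 6 CONCLUSION

For linear regression under (R), the program (2) determines the root minimax risk permitted by any collection of worst-group constraints, up to $O(\sqrt{m/n})$. Hard constraints can beat the best Gaussian prior by a factor of order $\sqrt{m/\log(2m)}$ and no more. Their advantage vanishes when $nV\gg m$.

These comparisons concern expected, worst-case risk with square loss and Gaussian test data. They do not cover the 0/1 loss or individual test environments. Under covariate shift, the prior from (2) need not be a tempered posterior. Finally, the prior attaining $G$ in Theorem 4(i) may differ from that of (2), and we do not claim that it can be computed efficiently.

## References

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

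L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.

D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.

D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

J. Ibrahim and M.-H. Chen. Power prior distributions for regression models. *Statistical Science*, 2000.

A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. In *ISIT*, 2012.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 2018.

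J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.

S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 1994.

Q. Lei, W. Hu, and J. Lee. Near-optimal linear regression under distribution shift. In *ICML*, 2021.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 2022.

M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.

R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

J. Pilz. Minimax linear regression estimation with symmetric parameter restrictions. *Journal of Statistical Planning and Inference*, 1986.

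M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. In *ICLR*, 2021.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.

I. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque*, 1999.

S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. In *ICLR*, 2020.

D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 2012.

Z. Wang, B. Yuan, J. Lu, B. Ding, Y. Shao, Q. Wu, and J. Zhu. A constrained Bayesian approach to out-of-distribution prediction. In *UAI*, 2023.

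Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics*, 2013.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

We use the following published results.

**(F1)** [Royen, 2014] For a centered Gaussian vector $u$ and closed, convex, origin-symmetric sets $E_1,\dots,E_m$, we have $\mathbb P(u\in\bigcap_eE_e)\ge\prod_e\mathbb P(u\in E_e)$.

**(F2)** [Kwapień, 1994] If $u$ is Gaussian and $f$ is convex with $f(u)$ integrable, then $\mathbb P(f(u)\le\mathbb Ef(u))\ge1/2$.

**(F3)** [Halko et al., 2011, Propositions 10.1 and 10.4] Let $Z$ be an $n\times p$ standard Gaussian matrix. For a fixed matrix $D$, $\mathbb E\|ZD\|\le\sqrt n\|D\|+\|D\|_F$. If $p\ge2$ and $n-p\ge4$, then for $t\ge1$,
$$\mathbb P\Big(\|Z^+\|\ge\frac{e\sqrt n}{n-p+1}\,t\Big)\le t^{-(n-p+1)}.$$

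With the Gaussian Poincaré inequality, the first bound gives $\mathbb E\|ZD\|^2\lesssim n\|D\|^2+\|D\|_F^2$. For $n\ge3p$, the second gives $\mathbb E\|Z^+\|^2\lesssim1/n$. This also holds for $p=1$, where the expectation is $1/(n-2)$. If $n\ge3p$ and $p\ge4$, it gives $\mathbb E\|Z^+\|^8\lesssim n^{-4}$.

**(F4)** [Spielman and Srivastava, 2012] Given unit vectors $z_1,\dots,z_J$, there is an index set $I$ with $|I|\ge\lfloor J/(4\|\sum_iz_iz_i^\top\|)\rfloor$ such that $\|\sum_{i\in I}\alpha_iz_i\|\ge\|\alpha\|/2$ for all $\alpha\in\mathbb R^I$.

**(F5)** [Foucart and Rauhut, 2013, Lemma 10.12] For positive integers $s<\ell$, there are at least $(\ell/(4s))^{s/2}$ subsets of $[\ell]$ of size $s$ whose pairwise intersections have size less than $s/2$.

For $Q\succeq0$ with eigenvalues $q_1,\dots,q_d$, define
$$\psi(Q):=\sum_i\min\{q_i,1/n\},\qquad\kappa(Q):=\mathbb E\|S_Q\|.$$

**Lemma 5.** *We always have $\Phi(Q)\ge\sum_iq_i/(1+nq_i)\ge\psi(Q)/2$. If $\psi(Q)\le1/3$, then $\Phi(Q)\lesssim\psi(Q)$ and $\kappa(Q)\lesssim1/n$. The condition $\psi(Q)\le1/3$ holds whenever $n\ge3d$ or $\Phi(Q)\le1/6$.*

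*Proof.* The trace of $S_Q=Q^{1/2}(I+Q^{1/2}X^\top XQ^{1/2})^{-1}Q^{1/2}$ is convex in $X^\top X$. Jensen's inequality gives the first claim. The last claim follows from the first and from $\psi(Q)\le d/n$.

For the second claim, rotate so that $Q=\operatorname{diag}(Q_1,Q_2)$, where $Q_1$ contains the $p$ eigenvalues exceeding $1/n$. Then $\psi(Q)=p/n+\operatorname{tr}Q_2$, so $p\le n/3$ and $\operatorname{tr}Q_2\le1/3$. If $p=0$, the claim follows from $S_Q\preceq Q$.

Otherwise, split $X=(X_1,X_2)$ and let $\theta=(\theta_1,\theta_2)\sim\mathcal N(0,Q)$. The estimator $(X_1^+Y,0)$ has error $(X_1^+(X_2\theta_2+\xi),-\theta_2)$. Given $X$, the second moment matrix of this error dominates $S_Q$, and its diagonal blocks are
$$X_1^+(I+X_2Q_2X_2^\top)(X_1^+)^\top\quad\text{and}\quad Q_2.$$
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. By (F3) and the independence of $X_1$ and $X_2$,
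$$\Phi(Q)\le(1+\operatorname{tr}Q_2)\,p\,\mathbb E\|X_1^+\|^2+\operatorname{tr}Q_2\lesssim\psi(Q),$$
$$\kappa(Q)\le\mathbb E\|X_1^+\|^2\,\big(1+\mathbb E\|X_2Q_2^{1/2}\|^2\big)+1/n\lesssim1/n.\qquad\square$$

## B PROOFS FOR SECTION 3

**Proof of Proposition 1.** Since the posterior mean is the best affine estimator under the prior,
$$\operatorname{tr}S_Q=\min_K\big\{\operatorname{tr}[(I-KX)Q(I-KX)^\top]+\|K\|_F^2\big\},$$
with minimizer $K_Q$. Hence $\Phi$ is concave and nondecreasing in the semidefinite order. Define
$$H:=\mathbb E[(I-K_QX)^\top(I-K_QX)],\qquad v:=\mathbb E\|K_Q\|_F^2.$$
Then $\Phi(Q)=\operatorname{tr}(HQ)+v$, and the risk of $\hat\theta_{\mu,Q}$ at $\theta$ is
$$r(\theta)=(\theta-\mu)^\top H(\theta-\mu)+v.\tag{3}$$
Differentiation gives $dS_Q=(I-K_QX)\,dQ\,(I-K_QX)^\top$. Since $\|I-K_QX\|\le1+\|Q\|\|X\|^2$, dominated convergence shows that $\Phi$ is continuous and has gradient $H$ along smooth curves in the semidefinite cone.

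*Risk on $\mathcal C$.* The feasible set of (2) is compact because $\sum_e\Sigma_e\succ0$. Let $(\mu,Q)$ be a maximizer and let $\theta\in\mathcal C$. The mixture $(1-t)\mathcal N(\mu,Q)+t\delta_\theta$ satisfies $\mathbb ER_e\le\rho$ for all $e$, so its mean and covariance are feasible. Its covariance is
$$Q_t=(1-t)Q+t(1-t)(\theta-\mu)(\theta-\mu)^\top.$$
By optimality,
$$0\ge\frac{d}{dt}\Phi(Q_t)\Big|_{t=0^+}=(\theta-\mu)^\top H(\theta-\mu)-\operatorname{tr}(HQ).$$
Thus $r(\theta)\le\Phi(Q)=V$.

*The formula for $G$.* Let $\nu$ maximize $\Phi(\operatorname{Cov}\nu)$ over distributions on the compact set $\mathcal C$. The same argument, applied to $(1-t)\nu+t\delta_\theta$, shows that the Gaussian prior with the moments of $\nu$ gives risk at most $\Phi(\operatorname{Cov}\nu)$ on $\mathcal C$.

Conversely, given $X$, the risk of an affine estimator is quadratic in $\theta$. Its average under $\nu$ therefore equals its average under the Gaussian with the same moments, which is at least $\Phi(\operatorname{Cov}\nu)$.

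*Risk outside $\mathcal C$.* We show that $H\preceq(1+\Phi(Q))I$. Rotate so that $Q$ is diagonal. The law of $X$ is invariant under sign changes of its columns, so $H$ is also diagonal.

Let $X_i$ be the $i$-th column of $X$, and let $Q^{(i)}$ be $Q$ with $q_i$ set to zero. The matrix $K_{Q^{(i)}}$ is independent of $X_i$, and its $i$-th row vanishes. The Sherman–Morrison formula gives
$$(I-K_QX)\mathbf e_i=\frac{\mathbf e_i-K_{Q^{(i)}}X_i}{1+q_iX_i^\top(I+XQ^{(i)}X^\top)^{-1}X_i}.$$
Consequently,
$$H_{ii}\le1+\mathbb E\|K_{Q^{(i)}}\|_F^2\le1+\Phi(Q^{(i)})\le1+\Phi(Q).$$
Finally, (3) and the triangle inequality give $\sqrt{r(\theta_*)}\le\sqrt{r(\theta)}+\|H^{1/2}(\theta_*-\theta)\|$. Take $\theta$ to be the point of $\mathcal C$ nearest to $\theta_*$. □

**Proof of Corollary 2.** Feasibility in (2) means $\operatorname{tr}Q\le\rho-\max_eR_e(\mu)$. The right side is at most $\delta$, with equality at $\mu=\bar\theta$. Since $\Phi$ is concave, monotone and rotation invariant, $(\bar\theta,\delta I/d)$ is optimal. The formula for the density follows from $\sum_ew_eR_e(\theta)=\|\theta-\bar\theta\|^2+\text{const}$.

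The lower bound on $V$ is given by Lemma 5. For the upper bound, we always have $V\le\operatorname{tr}Q=\delta$. If $n\ge d+2$, the estimator $\bar\theta+t(X^+Y-\bar\theta)$ has Bayes risk $(1-t)^2\delta+t^2d/(n-d-1)$. Minimizing over $t$ gives the claim. □

## C PROOF OF THEOREM 3

**Lemma 6.** *For every feasible point $(\mu,Q)$ of (2),*
$$\sqrt M\ge\sqrt{\Phi(Q)}-3\sqrt{m\kappa(Q)}.$$

*Proof.* *Step 1: remove the linear terms.* Condition $\mathcal N(\mu,Q)$ on the $m$ equations $\nabla R_e(\mu)^\top(\theta-\mu)=0$. The result is a Gaussian $\mathcal N(\mu,Q')$ with $Q'\preceq Q$.

Write $S=S_Q$ and $S'=S_{Q'}$. Given $X$, the matrix $S'$ is the covariance of $\theta\sim\mathcal N(\mu,Q)$ conditional on $Y$ and on $m$ further linear functionals. Hence $0\preceq S'\preceq S$ and $\operatorname{rank}(S-S')\le m$. It follows that
$$\operatorname{tr}S'\ge\operatorname{tr}S-m\|S\|,\qquad\operatorname{tr}(S'^2)\le\|S\|\operatorname{tr}S.\tag{4}$$

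*Step 2: bound the mass of $\mathcal C$.* From now on, let $\theta=\mu+u$ with $u\sim\mathcal N(0,Q')$. Almost surely, $R_e(\theta)=R_e(\mu)+u^\top\Sigma_eu$ for every $e$. The sets
$$E_e:=\{u:u^\top\Sigma_eu\le\operatorname{tr}(\Sigma_eQ')\}$$
are closed, convex and symmetric. Each has probability at least $1/2$ by (F2). On their intersection, $R_e(\theta)\le R_e(\mu)+\operatorname{tr}(\Sigma_eQ)\le\rho$ for all $e$. Thus (F1) gives $\mathbb P(\theta\in\mathcal C)\ge2^{-m}$.

*Step 3: restrict to $\mathcal C$.* Fix any estimator, and let $\Lambda=\|\hat\theta-\theta\|^2$. Given $(X,Y)$, the vector $\theta$ is Gaussian with covariance $S'$, whose eigenvalues we denote by $s_i$. For $t>0$, the conditional expectation of $e^{-t\Lambda}$ is largest when $\hat\theta$ is the posterior mean. Therefore
$$\mathbb E[e^{-t\Lambda}\mid X,Y]\le\prod_i(1+2ts_i)^{-1/2}\le\exp\big(-t\operatorname{tr}S'+t^2\operatorname{tr}(S'^2)\big).$$
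The event $\{\theta\in\mathcal C\}$ is independent of $X$. By Jensen's inequality and Step 2,
$$\exp\big(-t\,\mathbb E[\Lambda\mid X,\theta\in\mathcal C]\big)\le2^m\exp\big(-t\operatorname{tr}S'+t^2\operatorname{tr}(S'^2)\big).$$
Take logarithms, optimize over $t$ for each $X$, and apply (4):
$$\mathbb E[\Lambda\mid X,\theta\in\mathcal C]\ge\operatorname{tr}S'-2\sqrt{m\operatorname{tr}(S'^2)}\ge\operatorname{tr}S-m\|S\|-2\sqrt{m\|S\|\operatorname{tr}S}.$$

Set $\alpha=\sqrt{\Phi(Q)}$ and $\beta=\sqrt{m\kappa(Q)}$. The worst-case risk on $\mathcal C$ is at least $\mathbb E[\Lambda\mid\theta\in\mathcal C]$. Averaging over $X$ and using the Cauchy–Schwarz inequality gives $M\ge\alpha^2-\beta^2-2\alpha\beta$.

If $\alpha\ge3\beta$, this bound exceeds $(\alpha-3\beta)^2$ by $4\alpha\beta-10\beta^2\ge0$. If $\alpha<3\beta$, the lemma is trivial. □

Under (R), apply Lemma 6 to a maximizer of (2). Lemma 5 gives $\kappa(Q)\lesssim1/n$, which proves the lower bound. The upper bound is Proposition 1.

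If (R) fails, then $V>1/6$. By continuity, some $t\in(0,1)$ has $\Phi(tQ)=1/6$. The pair $(\mu,tQ)$ is feasible, and the same two lemmas apply to it. □

## D PROOF OF THEOREM 4(i)

Call a set *$r$-separated* if its pairwise distances exceed $r$. Let $P(A,r)$ be the largest size of an $r$-separated subset of $A$. Put
$$\epsilon^2:=16(M+1/n),\qquad h:=n\epsilon^2\ge16.$$
The next two lemmas use only that $\mathcal C$ is compact and convex.

**Lemma 7.** *Let $L$ be a matrix with $\|L\|\le1$, and let $W=L(\mathcal C-\mathcal C)$. If $r\ge32\epsilon$, then every $r$-separated set $F\subset W\cap2r\mathbb B$ has $|F|\le e^{48h}$.*

*Proof.* *Step 1: a doubling bound.* Let $x\in\mathcal C$, and consider $N$ points forming an $\epsilon$-separated subset of $\mathcal C\cap(x+2\epsilon\mathbb B)$. Some estimator has risk at most $\epsilon^2/16$ on $\mathcal C$. By Markov's inequality, rounding it to the nearest of these points identifies the true one with probability at least $3/4$.

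The Kullback–Leibler divergence between the data distributions at $\theta$ and at $x$ is $n\|\theta-x\|^2/2\le2h$. Fano's inequality gives $\frac34\log N\le2h+\log2$, so $N\le e^{3h}$.

Shrinking toward $x$ and using convexity, we obtain $P(\mathcal C\cap(x+2t\mathbb B),t)\le e^{3h}$ for all $t\ge\epsilon$. The balls of radius $2t$ around a maximal $2t$-separated set cover $\mathcal C$. Hence
$$P(\mathcal C,t)\le e^{3h}P(\mathcal C,2t)\qquad\text{for all }t\ge\epsilon.\tag{5}$$

*Step 2: cover $W$ by small copies of itself.* Let $\eta=2^{-7}$. Choose a maximal $T\subset\mathcal C$ such that the sets $x+\eta\mathcal C$, $x\in T$, are at pairwise distance greater than $2\epsilon$. All of them lie in $(1+\eta)\mathcal C$, so
$$|T|\,P(\eta\mathcal C,2\epsilon)\le P((1+\eta)\mathcal C,2\epsilon)\le P(\mathcal C,\epsilon).$$
Since $P(\eta\mathcal C,2\epsilon)=P(\mathcal C,2^8\epsilon)$, eight applications of (5) give $|T|\le e^{24h}$.

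Maximality implies $\mathcal C\subset T+\eta(\mathcal C-\mathcal C)+2\epsilon\mathbb B$. Taking differences and applying $L$, we get
$$W\subset L(T-T)+2\eta W+4\epsilon\mathbb B.\tag{6}$$

*Step 3: count points.* Let $U$ be a maximal $5r$-separated subset of $W$, so that $W\subset U+5r\mathbb B$. Substituting this into (6) covers $W$ by at most $|T|^2|U|$ balls of radius $10\eta r+4\epsilon\le r/4$.

The $|U||F|$ points $(u+f)/2$, with $u\in U$ and $f\in F$, belong to $W$ by convexity. Two of them with the same $u$ are more than $r/2$ apart. Two with different $u$ are more than $(5r-4r)/2=r/2$ apart. Each covering ball therefore contains at most one of them, and $|F|\le|T|^2\le e^{48h}$. □

**Lemma 8.** *There is a universal $k_0\ge3$ with the following property. If a distribution on $\mathcal C$ has covariance $Q$ and $k:=n\psi(Q)\ge k_0$, then $nM\gtrsim\sqrt{k\log k}$.*

*Proof.* Let $\theta$ have this distribution, with mean $\mu\in\mathcal C$. In an eigenbasis of $Q$, let $L$ be diagonal with entries $\max\{1,nq_i\}^{-1/2}$. Then $\|L\|\le1$, and $z:=L(\theta-\mu)$ lies in the symmetric convex set $W=L(\mathcal C-\mathcal C)$. It satisfies
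$$\mathbb Ezz^\top\preceq I/n,\qquad\mathbb E\|z\|^2=k/n.$$

Set $a^2=k/(2n)$, so that $\mathbb E[\|z\|^2\mathbf 1\{\|z\|\ge a\}]\ge a^2$. Reweight the law of $z$ in proportion to $\|z\|^2\mathbf 1\{\|z\|\ge a\}$. Under the new law, the unit vector $z/\|z\|$ has second moment matrix at most $I/(na^2)=2I/k$, and $\pm az/\|z\|\in W$.

By the law of large numbers, there are unit vectors $z_1,\dots,z_J$ with $\pm az_i\in W$ and $\|\sum_iz_iz_i^\top\|\le3J/k$. By (F4), after relabeling, the first $\ell=\lfloor k/12\rfloor$ of them satisfy
$$\Big\|\sum_{i\le\ell}\alpha_iz_i\Big\|\ge\|\alpha\|/2\qquad\text{for all }\alpha\in\mathbb R^\ell.\tag{7}$$

Let $s=\lceil\sqrt{k/\log k}\rceil$, which is less than $\ell$ for large $k_0$, and take the family of subsets in (F5). For each subset $I$, choose signs such that $\|\sum_{i\in I}\pm z_i\|^2\le s$. This is possible because the average over all signs equals $s$. Define
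$$f_I:=\frac as\sum_{i\in I}\pm z_i\in W,\qquad r:=\frac a{2\sqrt s}.$$
Then $\|f_I\|\le2r$. Any two subsets in the family have a symmetric difference of size greater than $s$, so the $f_I$ are $r$-separated by (7).

If $r<32\epsilon$, then $h\gtrsim nr^2=k/(8s)\gtrsim\sqrt{k\log k}$. Otherwise Lemma 7 gives
$$48h\ge\frac s2\log\frac\ell{4s}\gtrsim\sqrt{k\log k}.$$
Since $h=16(nM+1)$, the claim follows when $k_0$ is large enough. □

We now prove the theorem. By Proposition 1, $G=\Phi(Q)$ for the covariance $Q$ of some distribution on $\mathcal C$. Since $G\le V$, condition (R) and Lemma 5 give $k:=n\psi(Q)\asymp nG$. Also $k\le d$. There are three cases.

1. Suppose $G\ge4c_1^2m/n$. Theorem 3 gives $\sqrt M\ge\sqrt G-c_1\sqrt{m/n}\ge\sqrt G/2$.

2. Suppose $G<4c_1^2m/n$ and $k\ge k_0$. Then $k\lesssim j$, and Lemma 8 gives $G/M\lesssim\sqrt{k/\log k}\lesssim\sqrt{j/\log(2j)}$.

3. Suppose $k<k_0$, and let $D$ be the diameter of $\mathcal C$. Then $G\lesssim\min\{D^2,1/n\}$. By convexity, $\mathcal C$ contains two points at distance $\min\{D,n^{-1/2}\}$. Their data distributions have divergence at most $1/2$, so Le Cam's two-point bound gives $M\gtrsim\min\{D^2,1/n\}$.

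Since $j/\log(2j)\ge1$, the claimed bound holds in each case. □

## E PROOF OF THEOREM 4(ii)

Write $\theta=(1+t,u)$ with $t\in\mathbb R$ and $u\in\mathbb R^p$. Since $R_e(\theta)=1+t^2+\|u-\beta_e\|^2$, membership in $\mathcal C$ is equivalent to
$$\frac{t^2+\|u\|^2}{2b}\le\tau+\min\Big\{u_1,\dots,u_p,\,-\frac{\mathbf 1^\top u}{\sqrt p}\Big\}.\tag{8}$$

**Affine estimators** For $i\in[p]$, take $t=0$ and $u=\frac\tau2(p\mathbf e_i-\mathbf 1)$. The right side of (8) equals $\tau/2$, and the left side is at most $\tau^2p^2/(8b)\le\tau/8$. These $p$ points therefore lie in $\mathcal C$.

Under the uniform distribution on them, $u$ has covariance $\frac{\tau^2}4(pI-\mathbf 1\mathbf 1^\top)$. This matrix has $p-1$ eigenvalues equal to $1/(4n)$. By Proposition 1 and Lemma 5,
$$G\ge(p-1)\frac{1/(4n)}{1+1/4}=\frac{m-2}{5n}.$$

**Constrained least squares** On $\mathcal C$, (8) implies $u_i\ge-\tau$ for all $i$ and $\mathbf 1^\top u\le\tau\sqrt p$. Hence
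$$\|u\|_1\le\mathbf 1^\top u+2p\tau\le3p\tau=3\sqrt{p/n}.$$
For $\theta_*\in\mathcal C$, the error $\Delta=\hat\theta_{\mathcal C}-\theta_*$ thus satisfies $\|\Delta\|_1\le\|\Delta\|+6\sqrt{p/n}$.

First-order optimality over the convex set $\mathcal C$ gives $\|X\Delta\|^2\le\xi^\top X\Delta$. With $\zeta:=\|X^+\|^2\|X^\top\xi\|_\infty$, it follows that
$$\|\Delta\|^2\le\zeta\big(\|\Delta\|+6\sqrt{p/n}\big),\qquad\text{and so}\qquad\|\Delta\|^2\le\zeta^2+12\zeta\sqrt{p/n}.$$

Given $\xi$, the vector $X^\top\xi$ has law $\mathcal N(0,\|\xi\|^2I_m)$, so $\mathbb E\|X^\top\xi\|_\infty^4\lesssim n^2\log^2m$. Since $m\ge4$ and $n\ge3m$, (F3) gives $\mathbb E\|X^+\|^8\lesssim n^{-4}$. By the Cauchy–Schwarz inequality, $\mathbb E\zeta^2\lesssim(\log m)/n$. Therefore
$$\mathbb E\|\Delta\|^2\lesssim\frac{\log m}n+\frac{\sqrt{m\log m}}n\lesssim\frac{\sqrt{m\log m}}n.\qquad\square$$
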